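# Learning to Bid in Discriminatory Auctions with Fine Bid Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the bid increment $\epsilon$ matters for learning in repeated pay-as-bid auctions. As in Golrezaei and Sahoo (2026), the bidder demands $M$ units, earns value minus $\alpha$ times payment, and keeps cumulative bids below cumulative values. For profit maximizers ($\alpha=1$) the increment is known not to matter. We show that it matters for every $\alpha<1$ and $M\ge2$, and we determine how much. Let $L=\log(2/\epsilon)$. On fine grids, the minimax regret over $T$ rounds with full information is
$$M\sqrt T+(1-\alpha)\min\{T,\sqrt{MTL}\},$$
up to constants and a factor $\sqrt{\log(2MT)}$ in the first term. With bandit feedback it is $\Theta(\min\{T,T^{2/3}L^{1/3}\})$ for fixed $M\ge2$ and $\alpha<1$. Our algorithms never overbid and do not know the valuation distribution. As $\epsilon\to0$, no-regret learning becomes impossible, but the loss is less than one unit per auction: the optimal regret per round is exactly $(1-\alpha)(1-1/M)$, and the optimal competitive ratio is exactly $M/(2M-1)$.

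## 1. Introduction

Pay-as-bid (PAB) auctions sell identical units, such as government bonds, and charge every accepted bid at face value. Bids lie on a grid whose increment $\epsilon$ is set by the auctioneer and can be very small. A profit maximizer can ignore this grid. Rounding bids up to a coarser grid, and capping them at the marginal values, loses no profitable unit and costs little.

Golrezaei and Sahoo (2026), henceforth GS, consider bidders with a cost of capital $\alpha\in[0,1]$. Such bidders gain from using the surplus on early units to bid above value on later ones, so GS impose a *cumulative* no-overbidding (NOB) rule. Under this rule, rounding fails. With values $(1,\frac12)$, each strategy $(\theta,\frac32-\theta)$ with $\theta\in[\frac34,1]$ is allowed. Rounding it up overbids, and rounding it down may lose units.

All the regret upper bounds of GS grow as $\epsilon\to0$, polynomially so under bandit feedback. We ask how much of this growth is unavoidable, and what a bidder can still guarantee when the increment vanishes.

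### 1.1. Our Contributions

**Rounding Costs One Unit.** Shifting some bids by one position frees enough surplus to round all bids up. Hence a family of strategies whose size is bounded independently of $\epsilon$ approximates every NOB strategy to within one unit per auction, however large $M$ is (Lemma 3.1).

**Full Information.** We determine the minimax regret jointly in $M,T,\epsilon$ and $\alpha$ (Theorems 3.1 and 3.3). The grid contributes $(1-\alpha)\min\{T,\sqrt{MTL}\}$. Intuitively, there are $ML$ bits to learn, but only one unit per round depends on the fine ones.

**Bandit Feedback.** We obtain regret $O(MT^{2/3}L^{1/3})$ without overbidding (Theorem 3.2). For $\alpha<1$ and fine grids, the exponents of $T$ and $L$ are optimal, even against i.i.d. competitors (Theorem 3.3).

**Vanishing Increment.** We find the best additive and multiplicative guarantees that hold uniformly in $\epsilon$ (Theorem 4.1). The attainable fraction of the optimum is $1$ at $\alpha=1$ and drops to $M/(2M-1)$ for every $\alpha<1$.

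### 1.2. Related Works

**Multi-unit Auctions.** For $\alpha=1$, Galgana and Golrezaei (2023) obtain regret $O(M\sqrt{T\log T})$ with full information and $O(MT^{2/3}\sqrt{\log T})$ with bandit feedback, against continuous bids. Our lower bounds rule out such grid-free guarantees for all $\alpha<1$. The closest work is GS; see Table 1. With a known valuation distribution, GS also prove a bandit bound of order $M^2\epsilon^{-3/2}\sqrt{TL}$, which is better than ours when the grid is coarse and the horizon is long.

*Table 1: Comparison with GS. Constants are omitted, and our lower bounds assume $M\ge2$ and a fine grid.*

| Facet | GS | This paper |
|---|---|---|
| Full information, upper bound | $M^{3/2}\sqrt{TL}$ | $M\sqrt{T\log(2MT)}+(1-\alpha)\min\{T,\sqrt{MTL}\}$ |
| Full information, lower bound | $M\sqrt T$ for $\alpha>\frac12$ | $M\sqrt T+(1-\alpha)\min\{T,\sqrt{MTL}\}$ |
| Bandit, unknown distribution | $M^2\epsilon^{-1}T^{2/3}L^{1/3}+M^4\epsilon^{-3}L$, with overbidding | $MT^{2/3}L^{1/3}$, without overbidding |
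| Bandit, lower bound | $M\sqrt T$ for $\alpha>\frac12$ | $M\sqrt T+(1-\alpha)\min\{T,T^{2/3}L^{1/3}\}$ |
| Limit $\epsilon\to0$ | – | Exact constants |

**Bilateral Trade.** A tight NOB constraint resembles budget balance in bilateral trade. There, Cesa-Bianchi et al. (2021) use nested intervals to rule out no-regret learning, and Azar et al. (2022) show that the best approximation factor is 2. We borrow the nested intervals, as well as the epoch argument of Ben-David et al. (2009).

**Threshold Queries and Cross Learning.** Okoroafor et al. (2023) show that estimating an empirical distribution function on $N$ points to accuracy $\delta$ takes $\Theta(\delta^{-3}\log N)$ threshold queries. We use their idea of bounding a monotone function by neighboring queries and telescoping the error. A bidder cannot query freely, so we let the submitted bids serve as the queries. For cross learning with unknown contexts, Schneider and Zimmert (2023) give bounds that are polynomial in the number of actions.

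**Combinatorial Online Learning.** Algorithm 1 combines the projection step of Koolen et al. (2010) with a nested entropy of the kind used by Martin et al. (2022).

## 2. Model

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $\mathbb I[\cdot]$ is an indicator. We write $(z)_+=\max\{z,0\}$, and $\lfloor z\rfloor_\epsilon$ for the largest multiple of $\epsilon$ not exceeding $z$. Throughout, $\epsilon\in(0,1]$ and $L=\log(2/\epsilon)$.

### 2.1. Pay-as-Bid Auctions

A valuation is a nonincreasing vector $\mathbf v\in[0,1]^M$, with partial sums $W_j$. A strategy is a nonincreasing vector $\mathbf b$ of $M$ nonnegative multiples of $\epsilon$. Set $v_{M+1}=b_{M+1}=0$. The *slacks* and *margins* of $\mathbf b$ are
$$s_j=\sum_{i\le j}(v_i-b_i),\qquad m_j=v_j-\alpha b_j .$$
They satisfy
$$\sum_{j\le i}m_j=(1-\alpha)W_i+\alpha s_i. \tag{1}$$

**Definition 1.** A strategy is *NOB* if all its slacks are nonnegative. The set of NOB strategies is $\mathcal B_{\mathbf v}$.

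**Allocation and Payment Rule.** The competing bids determine prices $\beta_1\le\dots\le\beta_M$, and a bid $z$ wins unit $j$ when $y_j(z):=\mathbb I[z\ge\beta_j]$ equals $1$. The units won form a prefix, and the utility is
$$U_{\mathbf v}(\mathbf b;\boldsymbol\beta)=\sum_{j=1}^M m_j\,y_j(b_j).$$
By (1), it lies in $[0,M]$ for NOB strategies. A unit priced above $1$ is *blocked*.

Ties favor the bidder, as in the lower bound of GS. Our upper bounds only need $y_j(z)$ to be nondecreasing in $z$ and nonincreasing in $j$, so they hold for any fixed tie-breaking rule.

### 2.2. Problem Statement

An adversary fixes $\boldsymbol\beta^1,\dots,\boldsymbol\beta^T$ in advance. In round $t$, the bidder sees an independent draw $\mathbf v^t$ from an unknown distribution $\mathcal D$ with arbitrary support, and must submit some $\mathbf b^t\in\mathcal B_{\mathbf v^t}$. The bidder then observes $\boldsymbol\beta^t$ (*full information*) or only the number of units won (*bandit feedback*).

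**Baseline.** The best stationary policy earns
$$\mathsf{OPT}=\mathbb E_{\mathbf v\sim\mathcal D}\max_{\mathbf b\in\mathcal B_{\mathbf v}}\sum_{t=1}^TU_{\mathbf v}(\mathbf b;\boldsymbol\beta^t).$$

**Performance Metric.** Let $\mathsf{ALG}$ be the bidder's expected total utility. The regret is $\mathsf{Reg}(T)=\mathsf{OPT}-\mathsf{ALG}$.

## 3. Fixed Bid Increment

### 3.1. Offline Setting

Call a NOB strategy *proper* if all its margins are nonnegative. For $\alpha>0$, replacing each $b_j$ by $\min\{b_j,\lfloor v_j/\alpha\rfloor_\epsilon\}$ makes a NOB strategy proper and never lowers its utility. Hence some optimal strategy is proper.

**Coarse Grid.** Fix $\mathbf v$ and let $R=M^2T$. Divide each interval $[v_{j+1},v_j]$ into $R$ equal parts. Let $\Lambda_{\mathbf v}$ consist of the endpoints of these parts and the averages $W_j/j$. Then $\log|\Lambda_{\mathbf v}|\lesssim\log(2MT)$.

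For $z\in[0,v_1]$, let $\bar z=\lfloor\lambda\rfloor_\epsilon$, where $\lambda$ is the least point of $\Lambda_{\mathbf v}$ with $\lambda\ge z$. This map is nondecreasing, and
$$z\le v_j\ \Rightarrow\ \bar z\le v_j,\qquad\quad z>v_j\ \Rightarrow\ \bar z-z\le (v_1-v_j)/R. \tag{2}$$
If $z$ is a multiple of $\epsilon$, then $z\le\bar z\le z+1/R$.

The multiples of $\epsilon$ that share a value of $\bar z$ form an interval whose top element is $\bar z$. We call it a *cell*. A NOB strategy is *coarse* if each of its bids is the top of a cell, that is, equals $\lfloor\lambda\rfloor_\epsilon$ for some $\lambda\in\Lambda_{\mathbf v}$.

The rounded vector $\bar{\mathbf b}$ may overbid. The next lemma repairs it at the cost of one unit.

**Lemma 3.1.** *For every proper $\mathbf b$ there is a coarse $\mathbf b'$ such that, for all $\boldsymbol\beta$,*
$$U_{\mathbf v}(\mathbf b';\boldsymbol\beta)+(1-\alpha)+\frac2T\ \ge\ \sum_j m_j\,y_j(\bar b_j)\ \ge\ U_{\mathbf v}(\mathbf b;\boldsymbol\beta).$$

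### 3.2. Online Setting

#### 3.2.1. Full Information Feedback

**Overview of the Algorithm.** For each unit, the bidder learns the cell at one rate and the price within the cell at another. The second rate is faster when the margin is small. A projection then restores the NOB constraints.

Let $\mathcal X_{\mathbf v}$ be the polytope of unit-by-unit marginals of distributions on $\mathcal B_{\mathbf v}$. For each unit $j$, we discard the prices that no NOB strategy bids on it. A vector of marginals $\xi$ is described by laws $p_j$ on cells and laws $q_j(\cdot\mid c)$ within cells.

For a price $z$ in cell $c$, define a surrogate gain, a weight and a loss:
$$g^t_j(z)=\min_{z'\in\{z,\bar z\}}(v_j-\alpha\bar z)\,y^t_j(z'),\qquad w_{jc}=(v_j-\alpha\bar z)_++\frac1R,\qquad \ell^t_j(z)=\frac{g^t_j(\bar z)-g^t_j(z)}{w_{jc}} .$$
With $\eta_0=\sqrt{\log(2MT)/T}$ and $\eta=\min\{\frac12,\sqrt{ML/T}\}$, let
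$$D(\xi\|\xi')=\sum_j\Big[\frac{\mathrm{KL}(p_j\|p'_j)}{\eta_0}+\sum_c p_j(c)\frac{w_{jc}}{\eta}\,\mathrm{KL}\big(q_j(\cdot\mid c)\,\|\,q'_j(\cdot\mid c)\big)\Big].$$

> **Algorithm 1** (Full Information; the copy for valuation $\mathbf v$)
>
> In the initial point $\tilde\xi^1$, each $p_j$ is uniform. Each $q_j(\cdot\mid c)$ puts half its mass on its highest price and spreads the rest uniformly. For $t=1,\dots,T$:
> 1. Let $\xi^t=(p,q)$ minimize $D(\cdot\|\tilde\xi^t)$ over $\mathcal X_{\mathbf v}$.
> 2. If $\mathbf v^t=\mathbf v$, submit a random NOB strategy with marginals $\xi^t$.
> 3. Observe $\boldsymbol\beta^t$ and put $G_j(c)=\sum_zq_j(z\mid c)g^t_j(z)$.
> 4. Define $\tilde\xi^{t+1}$ by $\tilde p_j(c)\propto p_j(c)e^{\eta_0G_j(c)}$ and $\tilde q_j(z\mid c)\propto q_j(z\mid c)(1-\eta\ell^t_j(z))$.

Each copy depends only on past competing bids, so the bidder can rebuild the copy for $\mathbf v^t$ when it is needed.

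**Theorem 3.1.** *For all $M,T,\epsilon$ and $\alpha$, Algorithm 1 satisfies*
$$\mathsf{Reg}(T)\le O\big(M\sqrt{T\log(2MT)}\big)+(1-\alpha)\min\{T,\,2\sqrt{MTL}\}.$$

#### 3.2.2. Bandit Feedback

**Overview of the Algorithm.** The bidder keeps one randomized policy for a block of $n$ rounds. Afterwards, every price is credited with the outcome of a neighboring submitted bid. There are no exploration rounds and no importance weights.

Fix a block, a unit $j$ and a price $z$. Among the block's rounds with $b^t_j\ge z$, take those with the smallest $b_j^t$. Let $y_j^+(z)$ be the fraction of them in which unit $j$ was won, or $1$ if there are none. Define $y^-_j(z)$ likewise from the largest bids $b_j^t\le z$, with default value $0$. The imputed utility is
$$\hat u_{\mathbf v}(\mathbf b)=\sum_{j:\,m_j\ge0}m_j\,y^+_j(b_j)+\sum_{j:\,m_j<0}m_j\,y^-_j(b_j). \tag{3}$$

> **Algorithm 2** (Bandit Feedback)
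>
> The input is a family of nonempty sets $\mathcal A_{\mathbf v}\subseteq\mathcal B_{\mathbf v}$, each using at most $N\ge3$ distinct prices. Let $n=\lceil(T/\log N)^{1/3}\rceil$, $S=\lfloor T/n\rfloor$ and $\eta=\sqrt{(\log N)/S}$. For blocks $s=1,\dots,S$:
> 1. Let $\sigma_s(\mathbf v)$ be a law on $\mathcal A_{\mathbf v}$ maximizing $\eta\sum_{s'<s}\mathbb E\,\hat u^{s'}_{\mathbf v}(\mathbf b)+\sum_j\mathrm{Entropy}(b_j)$.
> 2. In each round of the block, independently submit $\mathbf b^t\sim\sigma_s(\mathbf v^t)$.
> 3. Form $\hat u^s$ by (3).
>
> In leftover rounds, submit any NOB strategy.

**Theorem 3.2.** *Algorithm 2 satisfies*
$$\mathsf{ALG}\ge\mathbb E_{\mathbf v}\max_{\mathbf b\in\mathcal A_{\mathbf v}}\sum_tU_{\mathbf v}(\mathbf b;\boldsymbol\beta^t)-O\big(MT^{2/3}\log^{1/3}N\big).$$
*With $\mathcal A_{\mathbf v}=\mathcal B_{\mathbf v}$, this gives $\mathsf{Reg}(T)\lesssim MT^{2/3}L^{1/3}$. With the coarse strategies, it gives $\mathsf{Reg}(T)\le(1-\alpha)T+O(MT^{2/3}\log^{1/3}(2MT))$.*

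**Lower Bound.** The dependence on the increment is optimal in both feedback models.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds for $M\ge2$, $\alpha\in[0,1]$ and $\epsilon\le(2MT)^{-C}$. For every algorithm there is an instance with a single known valuation on which*
$$\mathsf{Reg}(T)\gtrsim M\sqrt T+(1-\alpha)\cdot\begin{cases}\min\{T,\sqrt{MTL}\}&\text{with full information,}\\ \min\{T,T^{2/3}L^{1/3}\}&\text{with bandit feedback.}\end{cases}$$

**Budgets.** With a budget $\rho MT$ and $\rho<1$, run either algorithm on $\lfloor\rho T\rfloor$ uniformly chosen rounds and abstain otherwise. No round costs more than $M$, so the budget is respected. In expectation, the optimal policy earns at least $\rho\,\mathsf{OPT}-M$ on the chosen rounds. Our upper bounds therefore also hold for the $\rho$-approximate regret of GS.

## 4. Vanishing Bid Increment

By Theorem 3.3, regret is linear when $\alpha<1$ and the grid is fine enough. We now find the exact loss.

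**Key Idea.** Consider the first nearly tight NOB constraint, ignoring those that precede the first drop in value. The bids must fall at that position. The bidder can give up that unit and round all other bids up, or protect it with a flat bid. A suitable mixture of the two is optimal.

For $\mathbf v\ne0$, let $\gamma(\mathbf v)$ be the first positive difference $v_j-v_{j+1}$. Put $\tau=3^MM/R$, which tends to $0$ as $T\to\infty$.

**Lemma 4.1.** *Let $M\ge2$, $\alpha<1$ and $\gamma(\mathbf v)\ge\tau$. For every proper $\mathbf b$ there are random coarse strategies $\mathbf b'$ and $\mathbf b''$ such that, for all $\boldsymbol\beta$,*
$$\mathbb E\,U_{\mathbf v}(\mathbf b';\boldsymbol\beta)\ge U_{\mathbf v}(\mathbf b;\boldsymbol\beta)-(1-\alpha)\Big(1-\frac1M\Big)-2\tau,$$
$$\mathbb E\,U_{\mathbf v}(\mathbf b'';\boldsymbol\beta)\ge\frac M{2M-1}U_{\mathbf v}(\mathbf b;\boldsymbol\beta)-2\tau .$$

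**Theorem 4.1.** *Let $M\ge2$ and $\alpha<1$.*

*(a) For every $\mathcal D$, Algorithm 2 on the coarse strategies satisfies both*
$$\mathsf{ALG}\ge\mathsf{OPT}-(1-\alpha)\Big(1-\frac1M\Big)T-o(T)\qquad\text{and}\qquad\mathsf{ALG}\ge\frac{M}{2M-1}\mathsf{OPT}-o(T).$$
*The $o(T)$ terms depend on $M$ and $\mathcal D$, but not on $\epsilon$ or the competing bids.*

*(b) Neither constant can be improved, even with full information. For any better constant there are a valuation $\mathbf v$ and $c>0$ such that, for every $T$ and a suitable $\epsilon$, every algorithm misses the improved guarantee by $cT$ on some sequence.*

## 5. Conclusion

Under cumulative no-overbidding, a fine bid grid carries a statistical cost that profit maximizers do not pay. The cost grows as $L^{1/2}$ with full information and as $L^{1/3}$ with bandit feedback, and it saturates just below one unit per auction.

Several questions remain. Our bandit bounds do not match in $M$ or $1-\alpha$, and Algorithm 2 relies on an oblivious adversary. A factor $\sqrt{\log(2MT)}$ remains in the grid-free term under full information. Finally, our results concern regret, and we claim no improvement on the running times of GS.

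## References

- Y. Azar, A. Fiat, F. Fusco. An α-regret analysis of adversarial bilateral trade. NeurIPS, 2022.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. A regret analysis of bilateral trade. EC, 2021.
- R. Galgana, N. Golrezaei. Learning in repeated multi-unit pay-as-bid auctions. arXiv:2307.15193, 2023.
- N. Golrezaei, S. Sahoo. Learning to bid in discriminatory auctions with budget constraints. AISTATS, 2026. arXiv:2606.29252.
- W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. COLT, 2010.
- M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. ICML, 2022.
- P. Okoroafor, V. Gupta, R. Kleinberg, E. Goh. Non-stochastic CDF estimation using threshold queries. SODA, 2023.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.
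- S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning, 2012.

## A. Omitted Proofs

### A.1. Proof of Lemma 3.1

Let $\delta=1/T$ and $J=\{j:b_j\ge v_j-\delta\}$. Put $c_j=b_{j+1}$ for $j\in J$ and $c_j=b_j$ otherwise, and let $b'_j=\bar c_j$. Since $b_{j+1}\le c_j\le b_j$, the vector $\mathbf b'$ is nonincreasing.

**No Overbidding.** We verify the $k$-th constraint by induction on $k$. If $c_k\le v_k$, then $b'_k\le v_k$ by (2), and the constraint follows from the previous one.

Suppose $c_k>v_k$. Then $k\in J$, $k<M$ and $b_{k+1}>v_k$. By (2), rounding increases $c_1+\dots+c_k$ by at most
$$M(v_1-v_k)/R=\delta(v_1-v_k)/M. \tag{4}$$
Let $i<k$ be the last index before $k$ that lies outside $J$, with $i=0$ if there is none. Before rounding, the $k$-th slack of $\mathbf c$ is at least
$$\sigma:=s_i+\sum_{j=i+1}^k(v_j-b_{j+1})=s_{k+1}+b_{i+1}-v_{k+1}.$$
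The second expression gives $\sigma\ge b_{i+1}-v_{k+1}>0$. Each summand therefore satisfies $v_j-b_{j+1}\ge(v_j-v_{k+1})-\sigma$. Summing yields
$$M\sigma\ge(k+1)\sigma\ge s_i+v_{i+1}-v_{k+1}.$$
If $i\ge1$, then $s_i\ge v_i-b_i>\delta$. If $i=0$, the right side is at least $v_1-v_k$. In both cases $\sigma$ is at least the quantity in (4), so the constraint holds.

**Utility.** Suppose $\bar{\mathbf b}$ wins $x$ units. For $j<x$ we have $b'_j\ge\bar b_{j+1}\ge\beta_{j+1}\ge\beta_j$, so $\mathbf b'$ wins unit $j$. It also wins unit $x$ unless $x\in J$, in which case $m_x\le1-\alpha+\delta$.

The $j$-th margin of $\mathbf b'$ is at least $m_j-1/R$. Since all $m_j\ge0$ and $M/R\le\delta$, the first inequality follows. The second holds because $\bar b_j\ge b_j$ and $m_j\ge0$. ∎

### A.2. Proof of Theorem 3.1

The copy for $\mathbf v$ does not depend on past valuations, so it suffices to bound its regret for each fixed $\mathbf v$. Write $U^t=U_{\mathbf v}(\cdot;\boldsymbol\beta^t)$ and $g^t(\mathbf b)=\sum_jg^t_j(b_j)$, and extend $g^t$ linearly to marginals. Checking both signs of $v_j-\alpha\bar z$ gives three facts:

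1. $g^t\le U^t$, with equality on coarse strategies.
2. $g^t\ge U^t-M/R$ on proper strategies.
3. $g^t_j(\bar z)-g^t_j(z)=(v_j-\alpha\bar z)_+\,(y^t_j(\bar z)-y^t_j(z))$. In particular, $\ell^t_j(z)\in[0,1]$.

**Regret Against a Fixed Strategy.** The function $D$ is the Bregman divergence of a positively weighted sum of negative entropies and negative conditional entropies, which is convex. Its derivative from a point with a zero coordinate toward a strictly positive point is $-\infty$. Since $\mathcal X_{\mathbf v}$ contains a strictly positive point, all iterates are strictly positive. First-order optimality then gives $D(\mathbf b\|\xi^t)\le D(\mathbf b\|\tilde\xi^t)$ for all $\mathbf b\in\mathcal B_{\mathbf v}$, where we identify a strategy with its marginals.

Fix $\mathbf b\in\mathcal B_{\mathbf v}$. Let $c_j$ be the cell of $b_j$, and let $w_j=w_{jc_j}\le2$. Since $|G_j|\le1$, Hoeffding's lemma gives
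$$\frac1{\eta_0}\log\frac{\tilde p_j(c_j)}{p_j(c_j)}\ge G_j(c_j)-\sum_cp_j(c)G_j(c)-\frac{\eta_0}2 .$$
The inequalities $-u-u^2\le\log(1-u)\le-u$ on $[0,\frac12]$ give
$$\frac{w_j}{\eta}\log\frac{\tilde q_j(b_j\mid c_j)}{q_j(b_j\mid c_j)}\ge g^t_j(b_j)-G_j(c_j)-\eta\,w_j\ell^t_j(b_j).$$
Summed over $j$, the two left sides equal $D(\mathbf b\|\xi^t)-D(\mathbf b\|\tilde\xi^{t+1})$. The initial point satisfies
$$D(\mathbf b\|\tilde\xi^1)\le\frac{M\log|\Lambda_{\mathbf v}|}{\eta_0}+\frac1\eta\sum_jw_j\big(\log2+L\,\mathbb I[b_j\ne\bar b_j]\big).$$
Telescoping over $t$ and using $1/\eta\lesssim\sqrt T$, we obtain
$$\sum_t\big(g^t(\mathbf b)-g^t(\xi^t)\big)\le O\big(M\sqrt{T\log(2MT)}\big)+\frac L\eta\sum_{j:\,b_j\ne\bar b_j}w_j+\eta\sum_{t,j}w_j\ell^t_j(b_j). \tag{5}$$

For coarse strategies the last two terms vanish. Fact 1 and Lemma 3.1 then give the bound with $(1-\alpha)T$. It remains to treat the case $ML\le T/4$, where $\eta=\sqrt{ML/T}$.

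**Choice of Comparator.** Let $\mathbf b$ be optimal and proper, and take $\mathbf b'$ from Lemma 3.1. Fact 3, that lemma, and $\sum_tU^t(\mathbf b')\le\sum_tU^t(\mathbf b)$ give
$$\sum_{t,j}w_j\ell^t_j(b_j)\le\sum_t\Big(\sum_jm_jy^t_j(\bar b_j)-U^t(\mathbf b)\Big)\le(1-\alpha)T+2. \tag{6}$$

Let $i\in\{1,\dots,M\}$ be the last index with $s_i<M/R$, and let $k$ be the last index whose bid lies in the cell of $b_i$. Set $k=0$ if there is no such $i$. Define
$$\mathbf b^\circ=(b_1,\dots,b_k,\bar b_{k+1},\dots,\bar b_M).$$
This vector is nonincreasing by the choice of $k$, and NOB by the choice of $i$. By Facts 2 and 3, $g^t(\mathbf b^\circ)\ge U^t(\mathbf b)-M/R$, and the bound (6) also holds for $\mathbf b^\circ$.

For $i<j\le k$ we have $v_j-b_j\le v_i-b_i+1/R\le(M+1)/R$. Hence $s_k\le M(M+1)/R\le2/T$, and (1) gives
$$\sum_{j\le k}w_j\le(1-\alpha)M+3/T.$$
Apply (5) to $\mathbf b^\circ$. Since $L/\eta\le T$, its last two terms sum to at most
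$$(1-\alpha)(ML/\eta+\eta T)+O(1)=2(1-\alpha)\sqrt{MTL}+O(1).$$
Fact 1 completes the proof. ∎

### A.3. Proof of Theorem 3.2

Assume $T\ge\log N$, since otherwise the bound is trivial.

**Bias of the Imputation.** Fix a block and a unit, and condition on the earlier blocks. The block's bids $X_1,\dots,X_n$ on this unit are i.i.d. Let $F(z)$ be the average of $y^t_j(z)$ over the block, with $F(-\infty)=0$ and $F(+\infty)=1$. This function is nondecreasing.

Let $z^+$ be the smallest $X_i\ge z$, or $+\infty$ if there is none. Given the multiset of bids, their assignment to rounds is uniformly random. Therefore
$$\mathbb E\,y^+_j(z)=\mathbb E\,F(z^+)\ge F(z).$$

Now let $X_0$ be an independent copy of $X_1$. Sort $X_0,\dots,X_n$ as $Z_0\le\dots\le Z_n$, breaking ties at random, and put $Z_{n+1}=+\infty$. Given the sorted values, the rank of $X_0$ is uniform. If the rank is $i$, then $X_0^+\le Z_{i+1}$. Hence
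$$\mathbb E\big[y^+_j(X_0)-F(X_0)\big]\le\frac1{n+1}\,\mathbb E\sum_{i=0}^n\big(F(Z_{i+1})-F(Z_i)\big)\le\frac1{n+1}.$$
By symmetry, $\mathbb E\,y_j^-(z)\le F(z)$ for all $z$, and $\mathbb E[F(X_0)-y^-_j(X_0)]\le1/(n+1)$.

Let $u^s_{\mathbf v}(\mathbf b)$ be the true average utility of $\mathbf b$ in block $s$. Each bias has a fixed sign, and $|m_j|\le1$. It follows that:

- $\mathbb E\,\hat u^s_{\mathbf v}(\mathbf b)\ge u^s_{\mathbf v}(\mathbf b)$ for all fixed $\mathbf v$ and $\mathbf b$.
- $\mathbb E[\hat u^s_{\mathbf v}(\mathbf b)-u^s_{\mathbf v}(\mathbf b)]\le2M/(n+1)$ for a fresh draw $\mathbf v\sim\mathcal D$, $\mathbf b\sim\sigma_s(\mathbf v)$, because $b_j$ then has the law of $X_0$.

**Regret Analysis.** Follow-the-regularized-leader has regret at most $A/\eta+\eta S/\kappa$ on any $S$ linear gains of dual norm at most $1$, if the regularizer is $\kappa$-strongly convex with range $A$ (Shalev-Shwartz, 2012, Theorem 2.11).

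Here the gains are linear in the marginals, with coefficients in $[-1,1]$. The range is at most $M\log N$, and Pinsker's inequality gives $\kappa=1/M$ in the $\ell_1$ norm. So for each $\mathbf v$, the laws $\sigma_s(\mathbf v)$ have regret at most $2M\sqrt{S\log N}$ on the realized gains $\hat u^s_{\mathbf v}$.

Average this over $\mathbf v\sim\mathcal D$, take expectations, apply the two bias bounds, and multiply by $n$. Including the leftover rounds, the regret against the sets $\mathcal A_{\mathbf v}$ is at most
$$2M\sqrt{nT\log N}+\frac{2MT}{n+1}+Mn\lesssim MT^{2/3}\log^{1/3}N .$$
The full grid has $\log N\lesssim L$. The coarse grid has $\log N\lesssim\log(2MT)$, and Lemma 3.1 gives the last claim. ∎

### A.4. Proof of Theorem 3.3

Each instance draws its prices at random, independently of the bidder. A bound on the expected regret then holds for some fixed sequence. Let $H=\lfloor M/2\rfloor$.

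**The Term $M\sqrt T$.** Choose $h\in[\frac12,1]$ with $h/4$ on the grid, and measure values and prices in units of $h$.

Suppose $\alpha>\frac12$. Let all values be $1$. All prices are $0$ with probability $1-\alpha/2$, and $\frac12$ otherwise. Every strategy earns at most $M(1-\alpha/2)$ per round in expectation. Bidding $\frac12$ on all units earns this amount surely, while bidding $0$ earns it with standard deviation $\Omega(M)$. The better of the two in hindsight gains $\Omega(M\sqrt T)$.

Suppose $\alpha\le\frac12$. Let $H$ units have value $1$, let $H$ units have value $\frac12$, and give any remaining unit value $0$. All prices are $1$ with probability $\frac13$, and $\frac34$ otherwise.

A NOB strategy has some number $k\le H$ of bids equal to $1$, and it earns $(1-\alpha)k$ at the high price. If it wins $x$ units at the low price, it pays at least $(k+3x)/4$. Since $W_x\le(H+x)/2$, this forces $x\le2H-k$. The function $W_x-\alpha(k+3x)/4$ increases on this range, so the utility is at most $(1-\alpha)(3H-k)/2$.

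The expected utility is thus at most $(1-\alpha)H$. Bidding $1$ on $H$ units earns this amount surely, while bidding $\frac34$ on $2H$ units earns it with standard deviation $\Omega(M)$. Again the regret is $\Omega(M\sqrt T)$.

**Counting Units.** The remaining terms are at most $1$ if $1-\alpha<1/T$, so assume $1-\alpha\ge1/T$. If every unit that can be won has value and price in $[1-r,1]$, then its margin is within $r$ of $1-\alpha$. Consequently, if a NOB strategy chosen in hindsight wins $\Gamma$ more units than the bidder in expectation, then
$$\mathsf{Reg}(T)\ge(1-\alpha)\Gamma-2rMT. \tag{7}$$

Both instances below use an integer $Q\le3T\epsilon^{-1/2}$ and values $p\pm Q\epsilon$, where $p=\lfloor1\rfloor_\epsilon-Q\epsilon$. They have $r=(2Q+1)\epsilon\le7T\sqrt\epsilon$ and $\Gamma\gtrsim1$. For $C$ large enough, (7) gives $\mathsf{Reg}(T)\ge(1-\alpha)\Gamma/2$. It remains to bound $\Gamma$.

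**Full Information.** If $T\le H$, then $T\le M\sqrt T$ and we are done. Otherwise let
$$d=\min\big\{\lfloor\log_4\epsilon^{-1/2}\rfloor,\ \lfloor T/(H+1)\rfloor\big\},\qquad Q=4^d .$$
The first $H$ units have value $p+Q\epsilon$ and the next $H$ have value $p-Q\epsilon$. Any remaining unit has value $0$ and is always blocked. There are two kinds of round at level $z$:

- In an *up* round, the first $H$ units are contested at price $p+z\epsilon$, and the others are blocked.
- In a *down* round, the first $H$ units cost $p-Q\epsilon$, and the next $H$ are contested at price $p-(z-1)\epsilon$.

For $\theta\in\{0,\dots,Q\}$, let $\mathbf b(\theta)$ bid $p+\theta\epsilon$ on the first $H$ units, $p-\theta\epsilon$ on the next $H$, and $0$ on any other. It is NOB and wins the first $H$ units of every down round. It wins the contested units of an up round exactly when $\theta\ge z$, and those of a down round exactly when $\theta<z$. It therefore suffices to count contested units.

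Use $d$ epochs of $\lfloor T/d\rfloor$ rounds, and block all units in leftover rounds. Each epoch has an interval $[l,l+\Delta]$, starting with $[0,Q]$. In each round, a fair coin picks the direction. Independently, the round is *hard* with probability $\phi=1/(H+1)$, and then $z$ is uniform on $\{l+1,\dots,l+\Delta\}$. Otherwise it is *easy*, with $z=l$ for up and $z=l+\Delta+1$ for down.

Call a hard round *central* if $l+\Delta/4<z\le l+3\Delta/4$. Let $Y$ be the epoch's number of central up rounds minus its number of central down rounds. The next interval is the top quarter of the current one if $Y\ge0$, and the bottom quarter otherwise.

*The bidder.* Write a NOB strategy as $b_j=p+a_j\epsilon$ and $b_{H+j}=p-a'_j\epsilon$ for $j\le H$. The constraint at $2H$ says that $\sum_ja_j\le\sum_ja'_j$. If $a_H\ge l$ and $a'_H\le l+\Delta$, the expected number of contested units won in a hard round is at most
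$$\frac12\sum_{j\le H}\Big(\frac{a_j-l}\Delta+\frac{l+\Delta-a'_j}\Delta\Big)\le\frac H2 .$$
Otherwise the strategy loses a contested unit in an easy round with probability at least $\frac12$. Since $1-\phi=\phi H$, in both cases it wins at most $H-\phi H/2$ contested units per round in expectation.

*The comparator.* Let $\theta$ be the left endpoint of the interval chosen after the last epoch. Then $\mathbf b(\theta)$ wins all contested units in easy rounds. In a noncentral hard round, the direction is independent of $(z,\theta)$, so it wins $H/2$ on average. In the central rounds of an epoch, it wins exactly those in the majority direction. Thus $\Gamma\ge\frac12dH\,\mathbb E|Y|$.

The variance of $Y$ is $\nu=\lfloor T/d\rfloor\phi/2\ge\frac12$, and $\mathbb EY^4\le\nu+3\nu^2\le5\nu^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{\nu/5}$. Hence
$$\Gamma\gtrsim\sqrt{HTd}\gtrsim\min\{T,\sqrt{MTL}\}.$$

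**Bandit Feedback.** Let $q=\lfloor\epsilon^{-1/2}\rfloor$, which is at least $\max\{T^2,2^8\}$ for large $C$. Let $k=\lceil(16T/\log q)^{1/3}\rceil$ and $Q=kq$. Take $\mathbf v=(p+Q\epsilon,p-Q\epsilon,0,\dots,0)$ and block all units after the second. For $i\le k$, draw $\theta_i$ independently and uniformly from $I_i=\{(i-1)q+1,\dots,iq\}$.

In the *null* instance, rounds are i.i.d. given $\theta$. A fair coin picks one of two types, which we reveal to the bidder after the round.

- The first unit costs $p+X\epsilon$ and the second is blocked. Here $X$ equals each of $0$ and $Q+1$ with probability $\frac14$, and each $\theta_i$ with probability $\frac1{2k}$.
- The two units cost $p-Q\epsilon$ and $p-X'\epsilon$. Here $X'$ equals each of $-1$ and $Q$ with probability $\frac14$, and each $\theta_i-1$ with probability $\frac1{2k}$.

*Instance $i$* differs only in that the atom of $X'$ at $\theta_i-1$ moves to $\theta_i$.

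A NOB strategy has $b_1=p+a\epsilon$ and $b_2=p-a'\epsilon$, where $a\le Q$, $a'\ge0$ and $a\le a'$. In instance $i$, the contested unit is won in the two types with probabilities
$$F(a)=\frac14+\frac{|\{j:\theta_j\le a\}|}{2k},\qquad F'(a')=\frac14+\frac{|\{j:\theta_j>a'\}|+\mathbb I[a'=\theta_i]}{2k},$$
except that $F=0$ for $a<0$ and $F'=0$ for $a'>Q$. In the null instance the indicator is absent. Hence
$$F(a)+F'(a')\le1+\frac{\mathbb I[a'=\theta_i]}{2k},$$
with equality at $a=a'=\theta_i$. So each round with $a'\ne\theta_i$ loses at least $1/(4k)$ units in expectation.

Let $E_i$ be the event that the bidder ever plays $a'=\theta_i$. Until then, the feedback has the same law as in the null instance. Thus $E_i$ has the same probability in instance $i$ as under the null law $\mathbb P$ of $\theta$ and the transcript.

Let $\mathbb P^{(i)}$ be the law obtained when $\theta$ is drawn as before, but the null instance uses $iq$ in place of $\theta_i$. Under $\mathbb P^{(i)}$, the transcript is independent of $\theta_i$, so $\mathbb P^{(i)}(E_i)\le T/q\le q^{-1/2}$.

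Passing from $\mathbb P$ to $\mathbb P^{(i)}$ changes $F$ and $F'$ only on $I_i$, by at most $1/(2k)$, and their values there lie in $[\frac14,\frac34]$. Each affected observation contributes at most $4/(3k^2)$ to the divergence. The sets $I_i$ are disjoint, so the chain rule gives
$$\frac1k\sum_i\mathrm{KL}(\mathbb P\|\mathbb P^{(i)})\le\frac{2T}{k^3}\le\frac{\log q}8 .$$
By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P^{(i)})\ge\frac12\mathbb P(E_i)\log q-\log2$. Therefore $\frac1k\sum_i\mathbb P(E_i)\le\frac12$. For a uniformly random instance $i$, we conclude that
$$\Gamma\ge\frac T{8k}\gtrsim\min\{T,T^{2/3}L^{1/3}\}. \qquad ∎$$

### A.5. Proof of Lemma 4.1

Let $i_0$ be the last index with $v_{i_0}=v_1$. For $j\le M$, put $\tau_j=3^{-j}\tau\ge M/R$. Let $i$ be the first index in $\{i_0,\dots,M\}$ with $s_i\le\tau_i$.

The rounded vector $\bar{\mathbf b}$ satisfies the constraints up to $i_0$, because its bids are at most $v_1$. It also satisfies every constraint with $s_j\ge M/R$. So if $i$ does not exist, then $\bar{\mathbf b}$ is coarse and loses at most $M/R$, which proves both claims.

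Otherwise, $\bar{\mathbf b}$ satisfies all constraints before $i$. Moreover,
$$b_i-b_{i+1}=(v_i-v_{i+1})+s_{i-1}-2s_i+s_{i+1}\ge\tau_i\ge M/R. \tag{8}$$
Here we used $s_{i-1}>3\tau_i$ if $i>i_0$, and $v_i-v_{i+1}=\gamma(\mathbf v)\ge3\tau_i$ if $i=i_0$. Since $v_i-b_i\le s_i$, we also have $m_i\le(1-\alpha)v_i+\tau$.

We define two coarse strategies that do not depend on $\boldsymbol\beta$. Suppose $\mathbf b$ wins $x$ units and earns $U$.

**Strategy A** is $\bar{\mathbf b}$ with its $i$-th bid lowered to $\bar b_{i+1}$. By (8), it is NOB. It wins at least $x$ units if $x\ne i$, and at least $i-1$ if $x=i$. Its utility satisfies
$$U_A\ge U-m_i\,\mathbb I[x=i]-\tau. \tag{9}$$

**Strategy B** bids $\lfloor W_i/i\rfloor_\epsilon$ on the first $i$ units and $\overline{\min\{b_j,v_j\}}$ on each unit $j>i$. It is nonincreasing and NOB, because the averages $W_j/j$ are nonincreasing and its later bids are at most $v_j$.

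Suppose $x\ge i$. Since $b_i\le\lfloor W_i/i\rfloor_\epsilon$, strategy B wins the first $i$ units. On them it earns at least $(1-\alpha)W_i\ge\sum_{j\le i}m_j-\tau$. Its later margins are nonnegative. It wins each unit $j\in(i,x]$ with $b_j\le v_j$, at a margin of at least $m_j-1/R$. Every other unit in that range has $m_j\le(1-\alpha)v_j$. Therefore
$$U_B\ge\max\big\{(1-\alpha)W_i,\ U-(1-\alpha)(W_x-W_i)-2\tau\big\}\qquad\text{if }x\ge i. \tag{10}$$

**Additive Guarantee.** Let $\mu=\min\{m_i,1-\alpha\}$ and $\kappa=(1-\alpha)M$. By (9), strategy A loses at most $\mu\,\mathbb I[x=i]+2\tau$.

Strategy B loses at most $(\kappa-\mu)\,\mathbb I[x\ne i]+2\tau$. For $x\ge i$ this follows from (10). For $x<i$ it follows from $U_B\ge0$ and $U\le\sum_{j<i}m_j\le\kappa+\tau-m_i$.

Play B with probability $\mu/\kappa$ and A otherwise. For every $x$, the expected loss is at most $\mu(1-\mu/\kappa)+2\tau$. Since $\mu\le1-\alpha\le\kappa/2$, this is at most $(1-\alpha)(1-1/M)+2\tau$.

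**Multiplicative Guarantee.** If $i=1$, play B with probability $M/(2M-1)$. For $x=1$ we have $U_B\ge U-2\tau$. For $x\ge2$ we have $U_A\ge U-\tau$, and adding $M-1$ copies of the first bound in (10) to the second gives $MU_B\ge U-2\tau$. The claim follows in both cases, and $x=0$ is trivial.

If $i\ge2$, play B with probability $\frac13$. For $x\ne i$ we have $U_A\ge U-\tau$. For $x=i$ we have $U\ge(1-\alpha)W_i\ge2(m_i-\tau)$, so $U_A\ge U/2-2\tau$, while $U_B\ge U-2\tau$. The mixture thus earns at least $\frac23U-2\tau$, and $\frac23\ge\frac M{2M-1}$. ∎

### A.6. Proof of Theorem 4.1

**(a)** For each $\mathbf v$ with $\gamma(\mathbf v)\ge\tau$, apply Lemma 4.1 to a proper optimal strategy and sum over rounds. The best coarse strategy does at least as well as either mixture. The valuation $\mathbf v=0$ contributes nothing. By Theorem 3.2, both guarantees hold with error at most
$$2\tau T+MT\cdot\Pr_{\mathbf v\sim\mathcal D}[\mathbf v\ne0,\ \gamma(\mathbf v)<\tau]+O\big(MT^{2/3}\log^{1/3}(2MT)\big).$$
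This is $o(T)$, because $\tau\to0$ and $\gamma(\mathbf v)>0$.

**(b)** We use a valuation of the form in Appendix A.1 of GS. Let $1/r$ be a large integer, and set
$$\mathbf v=(1,1-r,\dots,1-r),\qquad \epsilon=r\,(2M)^{-2^T}.$$
Maintain an interval of integers, initially $\{0,\dots,2^T-1\}$. In each round, split it into two halves. Let $e$ be the least element of the upper half, and put $z=(2M)^e\epsilon$.

- With probability $1-1/M$, price the first unit at $1-z$, block the others, and keep the lower half.
- With probability $1/M$, price all units at $1-r+2z$, and keep the upper half.

If a NOB strategy has $b_1\ge1-z$, then $b_2\le1-r+z$, so it wins at most one unit in either case. Otherwise it wins nothing in the first case and at most $M$ units in the second. Thus the bidder wins at most one unit per round in expectation.

Let $e^*$ be the integer left after $T$ rounds, and let $z^*=(2M)^{e^*}\epsilon\le r/(2M)$. The strategy
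$$\big(1-2(M-1)z^*,\ 1-r+2z^*,\ \dots,\ 1-r+2z^*\big)$$
is nonincreasing and NOB. Rounds of the first kind have $z\ge2Mz^*$, so it wins one unit. Rounds of the second kind have $z\le z^*$, so it wins all $M$. It therefore wins $2-1/M$ units per round in expectation.

Every unit won has a margin within $r$ of $1-\alpha$. Averaging over the sequence gives
$$\mathbb E\,\mathsf{OPT}\ge(1-\alpha-r)\Big(2-\frac1M\Big)T,\qquad\mathbb E\,\mathsf{ALG}\le(1-\alpha+r)T .$$
As $r\to0$, the difference of these bounds tends to $(1-\alpha)(1-1/M)T$, and the ratio of the second to the first tends to $M/(2M-1)$. Fixing a sufficiently small $r$, independent of $T$, proves the claim. ∎
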